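# An exponential gap for low rank matrix completion over $\mathbb{F}_2$, assuming noisy XOR is hard

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $X^\star$ be an $n\times n$ matrix over $\mathbb{F}_2$ of fixed rank $r$, observed without error on a uniformly random set of entries. Exhaustive search recovers 99% of $X^\star$ from $O(rn)$ entries, and semidefinite programming does so from $O(2^rn)$ entries. We prove that exponential dependence on $r$ is necessary for polynomial-time algorithms, assuming the standard conjecture that random $k$-XOR with constant noise is hard below the spectral threshold. Under this conjecture there is a constant $c>0$ such that, for every large fixed $r$, no polynomial-time algorithm predicts even 51% of every rank $r$ matrix from $c\,2^{r/4}n$ random entries. We also prove an unconditional result for random matrices of logarithmic rank. If $r/\log_2 n$ tends to a limit strictly between the integers $s-1\ge1$ and $s$, a search for parity checks detects the low rank from $n^{2-1/s+\delta}$ entries, while low-degree polynomials fail to do so from $n^{2-1/s-\delta}$ entries.**

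## I. Introduction

Low rank matrix completion asks for a matrix $X^\star$ of small rank $r$ given some of its entries. Over finite fields the problem arises, for instance, in index coding [2]. Over the reals, random entries make it tractable under mild conditions [3]. A bounded $n\times n$ matrix can be approximated efficiently from $O(rn)$ entries [4]. With no assumption beyond the rank, $rn^{1+o(1)}$ entries suffice to recover 99% of the rows and columns [5].

Saunderson, Fazel and Hassibi [1] sought comparable guarantees over $\mathbb{F}_2$. By searching for low-weight parity checks, they complete a random matrix of fixed rank from about $n^{2-1/(r+1)}$ entries, and from about $n^{5/3}$ entries when $n\gg r2^r$. Their linear programming experiments at small sizes come within a small factor of the counting bound. Later work studies belief propagation [6] and identifiability [7]. The question behind this work is whether efficient algorithms over $\mathbb{F}_2$ can approach the counting bound, as they do over the reals.

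Existing hardness results do not answer it. Those for matrices choose the revealed positions adversarially [8], [9], [10]. Those based on random XOR concern noisy tensors of order at least three [11], [12].

We give a negative answer for approximate completion at fixed rank, assuming the noisy $k$-XOR conjecture stated in Section II. **Under that conjecture, the number of random entries needed to approximately complete every rank $r$ matrix in polynomial time is $2^{\Theta(r)}n$, although $O(rn)$ entries suffice without a time limit.** The positions are uniformly random and the observations are exact. The algorithm may output a matrix of any rank, and the exponent of its running time may depend on $r$. We know of no earlier reduction from a standard assumption in this setting. Section III describes the hard matrices and Section IV gives the reduction.

The reduction uses Erdős's box theorem [14] to group XOR equations into cubes. On a cube, a sum of functions of separate coordinates becomes affine, a fact also used in direct sum testing [15]. Each cube therefore yields a random constraint whose predicate is the first-order Reed–Muller code. Random constraints of this kind have been conjectured to be hard [16], and here the hardness we need is derived from XOR. For other average-case reductions that combine XOR equations, see [13].

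The reduction does not address exact recovery of the random matrices studied in [1]. In Section V we treat those matrices at logarithmic rank and find the exact exponent at which low-degree polynomials stop being blind to the rank.

## II. Notation and preliminaries

We write $\Omega\sim\mathcal B(p)$ if $\Omega$ contains each element of $[n]\times[n]$ independently with probability $p$. The entries of $X$ on $\Omega$ are denoted $P_\Omega(X)$. We regard a set of entries as a bipartite graph between rows and columns. Distance between distributions means total variation distance. In Sections II–IV we take $p=d/n$ with $d$ rational, and $r$ and $d$ stay fixed as $n\to\infty$.

**Definition 1.** *A randomized algorithm* completes rank $r$ from $d$ entries per row with accuracy $\theta$ *if the following holds for all large $n$ and every $X^\star\in\mathbb{F}_2^{n\times n}$ of rank at most $r$. Given $\Omega\sim\mathcal B(d/n)$ and $P_\Omega(X^\star)$, it outputs a matrix that agrees with $X^\star$ on at least $\theta n^2$ entries in expectation.*

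An instance of $\mathrm{XOR}(k,N,m,\mu)$ consists of $m$ independent uniform tuples $(i_1,\dots,i_k)\in[N]^k$, each with a value in $\mathbb{F}_2$. In the *null* case the values are independent and uniform. In the *planted* case there is a uniform secret $\sigma\in\mathbb{F}_2^{k\times N}$, and the value of a tuple is
$$\sigma_{1,i_1}+\dots+\sigma_{k,i_k}+e,$$
where the errors $e$ are independent Bernoulli$(\mu)$ bits.

**Conjecture 1** (noisy $k$-XOR). *For all fixed $k\ge3$, $\epsilon>0$ and $\mu\in(0,1/2)$, and $m\le N^{k/2-\epsilon}$, every randomized polynomial-time algorithm has advantage $o(1)$ in distinguishing the planted and null cases.*

This partite form follows from the usual one: split the variables into $k$ groups and keep the equations with one variable in each group. The conjecture has its origins in [17], [18]. Spectral methods succeed at about $N^{k/2}$ equations [19], and there are matching sum-of-squares and statistical query lower bounds [20], [21]. The conjecture concerns only random instances, so the recent easy instances on specially constructed expanders [22], [23] do not affect it.

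We use the next fact twice.

**Lemma 1.** *Assign independent uniform bits to the vertices of a forest, and give each edge the sum of the bits at its ends. Then the edge values are independent and uniform.*

*Proof.* The bit at a leaf makes its edge uniform and independent of all other edges. Delete the leaf and use induction. □

## III. Basic strategy

### A. What is achievable

The following upper bounds come from known arguments.

**Proposition 1.** *Rank $r$ can be completed with accuracy $1-\epsilon-o(1)$ from $2r/\epsilon$ entries per row by exhaustive search, and from $O(2^r/\epsilon^2)$ entries per row in polynomial time.*

*Proof.* There are at most $2^{2rn}$ matrices of rank at most $r$. One that differs from $X^\star$ in more than $\epsilon n^2$ places agrees with it on $\Omega$ with probability at most $e^{-\epsilon dn}$. A union bound gives the first claim.

For the second, write $X^\star_{ij}=u_i^Tv_j$ and $Y_{ij}=(-1)^{X^\star_{ij}}$. Then $Y_{ij}$ is the real inner product of the unit vector indexed by $u_i$ with the vector $((-1)^{u^Tv_j})_{u\in\mathbb{F}_2^r}$. So $Y$ has max-norm at most $R=2^{r/2}$. Semidefinite programming finds a real matrix $M$ of max-norm $O(R)$ with $M_{ij}Y_{ij}\ge1$ on $\Omega$.

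By the generalization bound of [24], a matrix of max-norm $O(R)$ that has margin one on $m$ independent uniform entries has the wrong sign on an expected fraction $O(R\sqrt{n/m})$ of all entries. With probability $1-o(1)$, such a sample with $m=\lfloor dn/2\rfloor$ can be simulated from $\Omega$. □

### B. The hard matrices

Fix an integer $\ell\ge3$ and $d\ge1$, and put
$$r=\ell+3,\qquad q=2^\ell,\qquad \lambda=d^4/q,\qquad \eta=d^2/q. \tag{1}$$
We assume $\lambda\le1/8$. Let $q$ divide $n$, and give each row $i$ a *label* $a_i\in\mathbb{F}_2^\ell$, using each label $n/q$ times. Define
$$X^\star_{ij}=A_j(a_i)+t_i+\omega_j\xi_i. \tag{2}$$
Here the $A_j:\mathbb{F}_2^\ell\to\mathbb{F}_2$ are uniformly random affine functions, $t$ and $\xi$ are uniform in $\mathbb{F}_2^n$, and the $\omega_j$ are Bernoulli$(\eta)$. All are independent.

Every column lies in the span of $t$, $\xi$ and the affine functions of the label. Hence $X^\star$ has rank at most $r$.

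The last term of (2) has rank at most one, but on a sparse sample it behaves like noise. To make this precise we introduce two distributions.

**Definition 2.** *Under both $\mathcal P$ and $\mathcal Q$, draw $\Omega\sim\mathcal B(d/n)$ and values $y\in\mathbb{F}_2^\Omega$. Under $\mathcal Q$ the values are uniform. Under $\mathcal P$, draw a uniform $t\in\mathbb{F}_2^n$ and treat the columns independently. With probability $\eta$, column $j$ receives uniform values. Otherwise it receives $y_{ij}=A_j(a_i)+t_i$ for a uniformly random affine $A_j$.*

**Lemma 2.** *For $X^\star$ as in (2), the law of $(\Omega,P_\Omega(X^\star))$ is within distance $\lambda$ of $\mathcal P$.*

*Proof.* Consider the revealed entries in the columns with $\omega_j=1$. The expected number of cycles they form is at most
$$\sum_{s\ge2}n^s(\eta n)^sp^{2s}=\sum_{s\ge2}\lambda^s\le\lambda .$$
If they form a forest, apply Lemma 1 to the bits $\xi_i$ and the constant terms of the corresponding $A_j$. These bits occur in no other column. So the revealed values in these columns are uniform and independent of the rest. □

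It now suffices to map planted XOR instances close to $\mathcal P$ and null instances close to $\mathcal Q$. We split each equation into a left part and a slightly shorter right part. The left parts decide which equations share a column. The right parts play no role in that decision, so they remain uniform and can select the rows.

## IV. The reduction from noisy XOR

With the notation of (1), put
$$h=\ell q,\qquad k=\ell(2h+1),\qquad m=N^{h\ell+1},\qquad n=qN^{h\ell}. \tag{3}$$
Since $\ell\ge3$, we have $m\le N^{(k-1)/2}$, which is in the range of Conjecture 1.

Let $W=[N]^{h+1}$ and $Z=[N]^h$. We view a $k$-tuple as a pair $(w,z)\in W^\ell\times Z^\ell$, its *left* and *right parts*. A planted value then has the form
$$\alpha(w)+\beta(z)+e,\qquad \alpha(w)=\sum_{b=1}^\ell\alpha_b(w_b),\qquad\beta(z)=\sum_{b=1}^\ell\beta_b(z_b),$$
where the functions $\alpha_b$ and $\beta_b$ depend only on $\sigma$.

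### A. Grouping equations into cubes

A *cube* $x$ in $W^\ell$ is a choice of elements $x_b^0,x_b^1\in W$ for each $b\in[\ell]$. Its *corners* are
$$x[a]=(x_1^{a(1)},\dots,x_\ell^{a(\ell)}),\qquad a=(a(1),\dots,a(\ell))\in\mathbb{F}_2^\ell .$$
The cube is *proper* if $x_b^0\ne x_b^1$ for all $b$, in which case its $q$ corners are distinct. Cubes in $Z^\ell$ are defined in the same way.

Every function of one bit is affine. Therefore $a\mapsto\alpha(x[a])$ is affine for each cube in $W^\ell$, and $a\mapsto\beta(x[a])$ is affine for each cube in $Z^\ell$.

**Lemma 3** (Erdős [14]). *If $S\subseteq W^\ell$ has density $\delta$ and $\delta^q>\ell/|W|$, then $S$ contains all corners of some proper cube.*

*Proof.* Applying the Cauchy–Schwarz inequality once in each coordinate shows that a uniformly random cube has all corners in $S$ with probability at least $\delta^q$. The cube is improper with probability at most $\ell/|W|$. □

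The next lemma turns independent errors into all-or-nothing errors.

**Lemma 4.** *There are a constant $\mu>0$ and a distribution $\nu$ on $\mathbb{F}_2^q$ with the following property. If $e$ has independent Bernoulli$(\mu)$ coordinates and $e'\sim\nu$ is independent of $e$, then $e+e'$ has law $(1-\eta)\delta_0+\eta\,\mathsf U$. Here $\delta_0$ is the point mass at zero and $\mathsf U$ is uniform.*

*Proof.* The convolution inverse of Bernoulli$(\mu)$ is the signed measure $\iota$ given by
$$\iota(0)=\frac{1-\mu}{1-2\mu},\qquad \iota(1)=\frac{-\mu}{1-2\mu}.$$
Set $\nu=(1-\eta)\iota^{\otimes q}+\eta\,\mathsf U$. It has total mass one and satisfies the required convolution identity. As $\mu\to0$ it tends to $(1-\eta)\delta_0+\eta\,\mathsf U$, which is strictly positive everywhere. So $\nu$ is a probability distribution for a small enough rational $\mu$. □

We fix this $\mu$. A *sample* is a list $(z_a,y_a)_{a\in\mathbb{F}_2^\ell}$ in which the $z_a$ are independent and uniform in $Z^\ell$. In a *null sample*, $y$ is uniform and independent of $z$. In a *planted sample*, the same holds with probability $\eta$, and otherwise
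$$y_a=A(a)+\beta(z_a)\quad\text{for all }a, \tag{4}$$
with $A$ a fresh uniformly random affine function.

**Lemma 5.** *There is a polynomial-time procedure that turns an instance of $\mathrm{XOR}(k,N,m,\mu)$ into $\lfloor m/(4q)\rfloor$ samples. It fails with probability $o(1)$, on an event determined by the left parts. Given the secret and left parts on which it succeeds, the samples are independent. They are planted if the instance is planted, and null if it is null.*

*Proof.* The expected number of pairs of equations with equal left parts is at most $m^2/|W|^\ell=mN^{1-\ell}$. So with probability $1-o(1)$ there are at least $m/2$ distinct left parts. Keep the first equation for each.

As long as at least $m/4$ left parts remain, their density $\delta$ is at least $N^{1-\ell}/4$. For large $N$ this gives
$$\delta^q\ge4^{-q}N^{q-h}>\ell N^{-h-1}=\ell/|W|.$$
By Lemma 3 they contain a proper cube, which we find by trying all $|W|^{2\ell}$ cubes. Remove its $q$ equations and repeat until $\lfloor m/(4q)\rfloor$ cubes have been found.

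For each such cube $x$, let $z_a$ and $y_a$ be the right part and the value of the equation with left part $x[a]$. Only left parts have been inspected, and no equation is used twice. So all right parts and errors are still independent, with their original laws. In the planted case,
$$y_a=\alpha(x[a])+\beta(z_a)+e_a ,$$
and the first term is affine in $a$. Add to $y$ a fresh uniformly random affine function and a fresh draw from $\nu$. By Lemma 4 the result is a planted sample. In the null case the values remain uniform. □

### B. Columns with a repeated label

A sample supplies one entry for each label. Under uniform sampling, however, a column may have two revealed entries in rows with the same label. Call such a column *repeating*. A positive fraction of the columns are repeating, so they must be simulated too. We do this without using any equations.

Let $\Gamma$ be the graph on all rows and the repeating columns whose edges are the revealed entries of those columns. We give each row $i$ an *address* $z(i)\in Z^\ell$.

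**Lemma 6.** *There is a randomized polynomial-time procedure, with input $\Gamma$, such that the following hold with probability at least $1-6\lambda-o(1)$ over $\Omega\sim\mathcal B(d/n)$ and its own coins.*

1. *$\Gamma$ is a forest.*
2. *The procedure outputs addresses $z(i)$, and a cube $x_j$ in $Z^\ell$ for each repeating column $j$, such that $z(i)=x_j[a_i]$ for every edge $(i,j)$ of $\Gamma$.*
3. *At most $L=\lceil\log^3n\rceil$ rows have any given label and address.*

*Proof.* *Cycles.* For rows $i\ne i'$, let $K_{ii'}$ be the expected number of repeating columns adjacent to both, and put $K_{ii}=0$. If $a_i=a_{i'}$ then $K_{ii'}=d^2/n$.

If $a_i\ne a_{i'}$, a column adjacent to both rows is repeating only if it has a third row with one of their labels, or two further rows with equal labels. This has probability at most $2d/q+d^2/q\le3d^2/q$, so $K_{ii'}\le3\lambda/n$.

Thus the symmetric matrix $K$ has row sums at most $4\lambda\le1/2$, and $\operatorname{tr}K^2\le\lambda+9\lambda^2\le3\lambda$. Distinct columns are independent, so the expected number of cycles in $\Gamma$ is at most
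$$\sum_{s\ge2}\operatorname{tr}K^s\le3\lambda\sum_{s\ge2}2^{2-s}=6\lambda .$$

*Component sizes.* Explore the component of a row, one row at a time. At each step reveal the unseen repeating columns adjacent to the current row, together with all their rows. During the first $\log^2n$ steps the unseen columns are independent, and each is conditioned only on an event of probability $1-o(1)$.

The number $F$ of new rows found in a step therefore has conditional mean at most $1/2+o(1)$. Also $\mathbb E\,e^{F}=O(1)$ conditionally, since each column contributes a factor at most $1+2p\,\mathbb E\,e^{\mathrm{Bin}(n,p)}=1+O(1/n)$. By a Chernoff bound, the exploration survives $\log^2n$ steps with probability $e^{-c'\log^2n}$ at most, for some constant $c'>0$. So with probability $1-o(1)$ every component has at most $\log^2n$ rows.

*Addresses.* Suppose $\Gamma$ is a forest with components of this size. Root each component at a row, and give the root a uniform address. When a column $j$ is reached from its parent row $i$, choose $x_j$ uniformly among all cubes, proper or not, with $x_j[a_i]=z(i)$. Give each child $i'$ of $j$ the address $x_j[a_{i'}]$. This proves 2.

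By induction each $x_j$ is a uniform cube and each address is uniform. Different components are independent. Fix a label and an address. The number of components containing a row with both is a sum of independent indicators, with mean at most $(n/q)/|Z|^\ell=1$. It is at least $\log n$ with probability at most $1/\lceil\log n\rceil!=o(1/n)$. A union bound over the $n$ pairs of label and address proves 3. □

### C. Assembling the partial matrix

**Algorithm 1** From XOR equations to revealed entries

*Input:* an instance of $\mathrm{XOR}(k,N,m,\mu)$.

1. Produce samples by Lemma 5.
2. Draw $\Omega_0\sim\mathcal B(d/n)$. Retain its graph $\Gamma$ and, for each non-repeating column $j$, only the set $\Lambda_j$ of labels of its revealed rows. Compute addresses and cubes by Lemma 6.
3. For each sample and each label $a$, list the rows with label $a$ and address $z_a$, and pick a uniform position in $[L]$. *Accept* the sample if all $q$ chosen positions are occupied. Call the rows in those positions $i_a$.
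4. Draw a uniform mask $\rho\in\mathbb{F}_2^n$.
5. For each non-repeating column $j$, take a new accepted sample. For each $a\in\Lambda_j$, reveal the entry $(i_a,j)$ with value $y_a+\rho_{i_a}$.
6. For each repeating column $j$, reveal its edges in $\Gamma$. With probability $\eta$ give them uniform values. Otherwise draw a uniformly random affine function $B_j$, and give $(i,j)$ the value $B_j(a_i)+\rho_i$.

Abort, with an arbitrary output, if Lemma 5 or Lemma 6 fails or if fewer than $n$ samples are accepted.

The main technical result is unconditional.

**Theorem 1.** *Fix $\ell\ge3$ and $d\ge1$ with $\lambda=d^4/2^\ell\le1/8$. Take $k,m,n$ from (3) and $\mu$ from Lemma 4. Then Algorithm 1 runs in polynomial time and has the following properties.*

1. *On planted instances its output is within distance $7\lambda+o(1)$ of $(\Omega,P_\Omega(X^\star))$. Here $X^\star$ is the random matrix (2), of rank at most $\ell+3$, and $\Omega\sim\mathcal B(d/n)$ is independent of $X^\star$.*
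2. *On null instances its output is within distance $6\lambda+o(1)$ of $\mathcal Q$.*

*Proof.* The running time is clear from Lemmas 5 and 6. In Step 3, every tuple $(i_a)$ with one row of each label is selected with the same probability $(L|Z|^\ell)^{-q}$. There are $|Z|^{\ell q}$ such tuples. So a sample is accepted with probability $L^{-q}$, and the rows of an accepted sample are independent and uniform within their label classes.

The number of samples is of order $Nn$, while $L^q$ is polylogarithmic in $N$. So at least $n$ samples are accepted with probability $1-o(1)$. The total probability of aborting is at most $6\lambda+o(1)$.

Now condition on the secret, the left parts, $\Gamma$, the sets $\Lambda_j$, the addresses, the cubes $x_j$, and the set of indices of the accepted samples. These determine whether the algorithm aborts. Suppose that it does not.

*Positions.* Under $\mathcal B(d/n)$, given $\Gamma$ and the $\Lambda_j$, each non-repeating column $j$ has one independent uniform row of each label in $\Lambda_j$. This is exactly the law produced by Step 5.

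*Planted values.* Put
$$t_i=\rho_i+\beta(z(i)).$$
Because of the mask, $t$ is uniform and independent of the positions and the samples. Acceptance does not depend on the affine function or the noise of a sample. By (4), each non-repeating column therefore has uniform values with probability $\eta$, and otherwise has values $A(a_i)+t_i$ with a fresh uniform affine $A$.

In a repeating column that was not given uniform values, Lemma 6 yields
$$B_j(a_i)+\rho_i=\big(B_j(a_i)+\beta(x_j[a_i])\big)+t_i .$$
The function $a\mapsto B_j(a)+\beta(x_j[a])$ is again a fresh uniform affine function. So the output has the law of $\mathcal P$ conditioned on $\Gamma$ and the $\Lambda_j$.

*Null values.* The values from Step 5 are uniform and independent of $\rho$ and of Step 6. The entries of Step 6 form a forest. Apply Lemma 1 to the bits $\rho_i$ and the constant terms of the $B_j$. It shows that these values are uniform too. So the output has the law of $\mathcal Q$ conditioned on $\Gamma$ and the $\Lambda_j$.

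Step 2 draws $\Gamma$ and the $\Lambda_j$ from their correct law. Hence the output is within the abort probability of $\mathcal P$ in the planted case, and of $\mathcal Q$ in the null case. Lemma 2 finishes the proof. □

### D. Consequences for completion

**Theorem 2.** *Assume Conjecture 1. Fix $\gamma\in(0,1/2]$, a rank $r$, and $d$ with*
$$1\le d\le\tfrac14(\gamma2^r)^{1/4}.$$
*Then no randomized polynomial-time algorithm completes rank $r$ from $d$ entries per row with accuracy $1/2+\gamma$.*

*Proof.* The hypothesis forces $r\ge9$. With $\ell=r-3$ it gives $\lambda\le\gamma/32$, so Theorem 1 applies.

Suppose such an algorithm exists, and consider the following test on $(\Omega,y)$. Remove a uniformly random entry $e$ from $\Omega$, and run the algorithm on the rest. Accept if its prediction at $e$ equals $y_e$. Under $\mathcal Q$ the test accepts with probability $1/2+o(1)$.

Compare the law of $(\Omega\setminus\{e\},e)$ with that of an independent pair $(\Omega',e')$, where $\Omega'\sim\mathcal B(p)$ and $e'$ is uniform in $[n]\times[n]$. The likelihood ratio is
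$$\frac{n^2p}{(1-p)(|\Omega'|+1)}\,\mathbf 1[e'\notin\Omega'] .$$
It tends to one in probability, so the two laws are at distance $o(1)$. Hence, for any matrix of rank at most $r$ chosen independently of $\Omega$, the test accepts with probability at least $1/2+\gamma-o(1)$.

Run the test on the output of Algorithm 1. By Theorem 1 it distinguishes planted from null instances with advantage at least
$$\gamma-13\lambda-o(1)\ge\gamma/2$$
for large $N$. Since $k$ and $\mu$ are constants and $m\le N^{(k-1)/2}$, this contradicts Conjecture 1. □

Revealed entries can always be discarded, so the bound extends to smaller $d$. Combining it with Proposition 1 gives the gap.

**Corollary 1.** *Assume Conjecture 1 and fix an accuracy $\theta\in(1/2,1)$. For large fixed $r$, the number of entries per row needed to complete rank $r$ with accuracy $\theta$ is $O(r)$ without a time limit. In polynomial time it lies between $c_\theta2^{r/4}$ and $C_\theta2^r$, for positive constants $c_\theta$ and $C_\theta$.*

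## V. Random matrices of logarithmic rank

We now turn to the model of [1]. Let $X^\star=UV^T$, where $U,V\in\mathbb{F}_2^{n\times r}$ are independent and uniform, with rows $u_i$ and $v_j$. In this section $r$ and $pn$ grow with $n$, and $\mathcal Q$ denotes uniform values on $\Omega\sim\mathcal B(p)$.

When $pn\ge3r$, a counting argument shows that uniform values have no rank $r$ completion with probability $1-o(1)$. Exact completion is then at least as hard as distinguishing $P_\Omega(X^\star)$ from $\mathcal Q$. We study this testing problem in the low-degree framework [25]. Lower bounds in that framework cover a restricted class of tests and do not by themselves imply polynomial-time hardness [26].

Fix an integer $s\ge2$ and $\delta>0$, and put $D=n^{\delta/(3s)}$. Let $g(V)$ be the indicator that no nonempty set of fewer than $s$ rows of $V$ sums to zero. In the next two lemmas we assume that $n$ is large and $r\ge(s-1+\delta)\log_2n$. A union bound then gives $\mathbb E\,g(V)\ge1-n^{-\delta}$.

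**Lemma 7.** *Let $\tau_1,\dots,\tau_n\in\mathbb{F}_2^r$, let $J=\{j:\tau_j\ne0\}$, and put $\chi(V)=(-1)^{\sum_j\tau_j^Tv_j}$. If $|J|\le D$, then $|\mathbb E\,\chi(V)g(V)|\le n^{-|J|}$.*

*Proof.* For $T\subseteq J$, let $V^{(T)}$ be obtained by replacing each $v_j$, $j\in T$, with an independent copy $v_j'$. If $T\neq\emptyset$ then $\mathbb E\,\chi(V)g(V^{(T)})=0$. Therefore
$$\mathbb E\,\chi(V)g(V)=\mathbb E\Big[\chi(V)\sum_{T\subseteq J}(-1)^{|T|}g(V^{(T)})\Big].$$

Call a zero-sum set of fewer than $s$ of the vectors $v_j,v_j'$, with distinct indices, a *relation*. If some $j\in J$ occurs in no relation, the terms of the inner sum cancel in pairs. Otherwise we can cover $J$ by a sequence of relations, each containing an index of $J$ absent from the earlier ones. The linear conditions in any such sequence are independent, so each contributes a factor $2^{-r}$ to its probability.

There are at most $2^sD^bn^{s-1-b}$ choices for a relation that covers $b\ge1$ new indices of $J$, and
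$$2^sD^bn^{s-1-b}2^{-r}\le2^sn^{-2\delta/3}n^{-b}\le(4n)^{-b}.$$
There are at most $2^{|J|}$ possible sequences of values of $b$. So a cover exists with probability at most $(2n)^{-|J|}$. The inner sum has absolute value at most $2^{|J|}$, which gives the result. □

For a set $H$ of entries, let $v(H)$ be the number of rows and columns it meets. Define
$$M(H)=\mathbb E\Big[g(U)g(V)\prod_{(i,j)\in H}(-1)^{u_i^Tv_j}\Big].$$

**Lemma 8.** *If $|H|\le D$, then $M(H)^2\le2^{v(H)}\,n^{-v(H)+|H|/s}$.*

*Proof.* View $H$ also as a binary matrix, and consider only the rows and columns it meets. Call one of them *light* if its degree in $H$ is less than $s$. Let $R_J$ be the rank of $H$ after deleting a set $J$ of columns, and $R'_I$ its rank after deleting a set $I$ of rows.

Condition on $U$ and apply Lemma 7 with $\tau_j=\sum_{i:(i,j)\in H}u_i$. If $g(U)=1$, then $\tau_j\neq0$ for every light column. The probability that $\tau$ vanishes outside a given set $J$ is $2^{-rR_J}$. Hence
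$$|M(H)|\le\sum_Jn^{-|J|-(s-1)R_J},$$
where $J$ ranges over sets containing all light columns. The same bound holds for rows. Multiplying the two bounds, it suffices to prove
$$|I|+|J|+(s-1)(R'_I+R_J)\ge v(H)-|H|/s \tag{5}$$
whenever $I$ and $J$ contain all light rows and columns.

Let $\phi_i$ and $\psi_j$ be the reciprocals of the degrees of row $i$ and column $j$. Order the rows and the columns independently at random. Select $(i,j)\in H$ if $i$ is first in column $j$ and $j$ is first in row $i$. This has probability $\phi_i\psi_j$. The selected entries form the diagonal of a triangular submatrix, so
$$R_J\ge\sum_{(i,j)\in H,\ j\notin J}\phi_i\psi_j ,$$
and similarly for $R'_I$.

We can now check (5) one entry at a time. An entry $(i,j)$ contributes $\phi_i+\psi_j-1/s$ to the right side. It contributes $\phi_i$ to $|I|$ if $i\in I$, and $\psi_j$ to $|J|$ if $j\in J$. These contributions suffice if $i\in I$ or $j\in J$, because reciprocal degrees outside $I$ and $J$ are at most $1/s$.

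In the remaining case $(1-s\phi_i)(1-s\psi_j)\ge0$. This gives
$$\phi_i+\psi_j-1/s\le s\phi_i\psi_j\le2(s-1)\phi_i\psi_j ,$$
and the two rank terms supply the right side. □

**Theorem 3.** *Fix an integer $s\ge2$ and $\delta>0$. Let $X^\star=UV^T$ as above, and let $\Omega\sim\mathcal B(p)$.*

1. *Suppose $r\ge(s-1+\delta)\log_2n$ and $p\le n^{-1/s-\delta}$. Let $\mathcal R$ be the law of $(\Omega,P_\Omega(X^\star))$ conditioned on $g(U)g(V)=1$, an event of probability $1-o(1)$. Let $f$ be any real polynomial of degree at most $n^{\delta/(3s)}$ in the revealed values, whose coefficients may depend arbitrarily on $\Omega$. Then*
$$|\mathbb E_{\mathcal R}f-\mathbb E_{\mathcal Q}f|\le o(1)\sqrt{\operatorname{Var}_{\mathcal Q}f}.$$
2. *Suppose $r\le(s-\delta)\log_2n$ and $p\ge n^{-1/s+\delta}$. Then a polynomial-time test distinguishes $(\Omega,P_\Omega(X^\star))$ from $\mathcal Q$ with error probability $o(1)$.*

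*Proof.* For 1, expand $f$ in the characters $\prod_{e\in H}(-1)^{y_e}$ with $H\subseteq\Omega$. Given $\Omega$, these are orthonormal under $\mathcal Q$. By the Cauchy–Schwarz inequality it suffices to show that
$$\sum_{1\le|H|\le D}p^{|H|}M(H)^2=o(1).$$
At most $(2n)^vv^{2b}$ sets $H$ have $b$ entries and $v(H)=v$, and always $v\le2b$. By Lemma 8 the sum is at most
$$\sum_{1\le b\le D}\ \sum_{v\le2b}4^vv^{2b}n^{-\delta b}\le\sum_{b\ge1}\big(128D^2n^{-\delta}\big)^b=o(1).$$

For 2, we use the parity check search of [1]. Accept if some $s$ rows sum to zero in every column where all $s$ are revealed. The sums of distinct $s$-sets of rows of $U$ are uniform and pairwise independent, and $\binom ns2^{-r}\to\infty$. By Chebyshev's inequality one of them vanishes with probability $1-o(1)$, and then the test accepts. Under $\mathcal Q$ it accepts with probability at most $n^s(1-p^s/2)^n=o(1)$. □

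In particular, if $r/\log n\to\infty$, low-degree tests fail with $n^{2-\epsilon}$ entries for every fixed $\epsilon>0$.

## VI. Open questions

Corollary 1 leaves the constant in the exponent between $1/4$ and $1$. Theorem 2 also relies on the small class of columns with $\omega_j=1$ in (2). It remains open to base the hardness of completing uniformly random low rank matrices on a standard assumption. The same is true of exact completion at growing rank.
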